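\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}

\title{A Short Convergence Proof for Asynchronous Decentralized Quasi-Newton Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Eisen, Mokhtari, and Ribeiro that the asynchronous decentralized BFGS (D-BFGS) method converges linearly on strongly convex functions. One induction shows that the distance traveled during a short time window is at most a small multiple of the gradient norm at any instant of that window. The whole window therefore acts as one preconditioned gradient step with a small relative error, and the textbook argument for gradient descent applies. No auxiliary Lyapunov function or lemma on delayed recursions is needed. The proof gives an explicit stepsize and rate, and closes a gap in the original argument.
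\end{abstract}

\section{Introduction}\label{sec_intro}

In decentralized optimization, the nodes of a network minimize a joint cost by exchanging messages with their neighbors. The D-BFGS method of Eisen, Mokhtari, and Ribeiro \cite{emr} lets each node precondition the gradient of its neighborhood with a local curvature estimate. Their main convergence result \cite[Theorem 4]{emr} is that the method converges linearly on strongly convex functions even if nodes act at different times on outdated information, as long as delays are bounded in the sense of \cite{bt89}.

The difficulty is that an asynchronous step may increase the cost. The usual remedy is to keep past iterates in the descent inequality and then solve a recursion with memory. The proof in \cite{emr} follows \cite{gop} in bounding the gradient error by the largest recent distance to the optimum, and then invokes a lemma on delayed recursions \cite{faj}; see \cite{fj} for sharper lemmas of this kind. For asynchronous block gradient methods, linear convergence goes back to Tseng \cite{tseng}. The simplified proof of Yazdani and Hale \cite{yh} uses four lemmas and a coupled induction on the cost and a sum of squared past steps. A third approach adds a weighted history of steps to the cost to form a Lyapunov function \cite{shy}, as in the recent short analysis of aggregated gradient methods in \cite{zhm}. D-BFGS has the further difficulty that a step acts on one neighborhood only. The second display of \cite[Appendix E]{emr} overlooks this. It credits each step with a decrease proportional to the squared norm of the \emph{full} gradient, although the matrix of the active node vanishes outside its neighborhood.

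Our aim is to remove both difficulties with one estimate. We bound all the motion near time $t$, past and future, by the gradient norm at time $t$ itself. Past iterates then never enter the descent inequality, and the steps of different nodes can be added up as if they had all used the same gradient. The closest earlier idea is due to Liu et al.\ \cite{liu} and Liu and Wright \cite{lw}. They show by induction that the expected squared gradients or steps of randomized asynchronous coordinate descent have bounded ratios at consecutive times. Our Lemma~\ref{lem_path} is a deterministic relative of that bound for a whole window. Also close is \cite{zhou}, which obtains sufficient decrease for a partially asynchronous proximal method under additional conditions. Treating a cycle of updates as one inexact gradient step is classical for incremental methods \cite{bt00}, and the passage from sufficient decrease to a linear rate is Polyak's \cite{polyak}. Our contribution is the short argument that combines these ideas. It uses no result of \cite{emr}.

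We first recall the problem and the curvature matrices (Section~\ref{sec_problem}) and describe the asynchronous iteration (Section~\ref{sec_async}). We then review the standard synchronous argument (Section~\ref{sec_sync_conv}) and reduce the asynchronous case to it with two lemmas (Section~\ref{sec_async_conv}).

\section{Problem Formulation}\label{sec_problem}

Each node $k$ of an undirected graph on $\{1,\dots,n\}$ owns a block $x_k\in\R^p$ of the variable $x\in\R^{np}$. The set $n_k$ consists of $k$ and its neighbors, and $m_k:=|n_k|$. The nodes seek a minimizer $x^*$ of a function $f$ whose partial gradient $\nabla_k f$ depends only on the blocks in $n_k$. We write $f^*:=f(x^*)$.

Fix $\gamma,\Gamma>0$, and let $\bD_{n_k}$ be block diagonal with blocks $m_j^{-1}\bI$, $j\in n_k$. Node $k$ keeps a symmetric matrix $\bB^k\in\R^{m_kp\times m_kp}$, initially positive definite, which it revises by the regularized BFGS rule \cite{res,emr}
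\begin{equation}\label{eq_bfgs}
\bB^k\leftarrow \bB^k-\frac{\bB^k vv^T\bB^k}{v^T\bB^k v}+\frac{rr^T}{r^Tv}+\gamma\bI .
\end{equation}
Here $v$ is $\bD_{n_k}$ times the change in the node's copy of the neighborhood variable, and $r+\gamma v$ is the change in its copy of the neighborhood gradient. The rule is applied only when $r^Tv>0$. This covers both the hypothesis that $r^Tv$ is always positive \cite[Assumption 3]{emr} and the option of skipping the revision when it is not \cite[Remark 1]{emr}.

The first two terms of \eqref{eq_bfgs} form a positive semidefinite matrix by the Cauchy--Schwarz inequality, and the third term is positive semidefinite too. Hence $\bB^k\succeq\gamma_0\bI$ at all times, where $\gamma_0>0$ is the least of $\gamma$ and the eigenvalues of the initial matrices.

The preconditioner $\bP^k$ of node $k$ is $(\bB^k)^{-1}+\Gamma\bD_{n_k}$, padded with zeros to size $np\times np$. If $\hat\bD_{n_k}$ is padded likewise, then
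\begin{equation}\label{eq_matrices}
\Gamma\hat\bD_{n_k}\preceq\bP^k\preceq\Big(\Gamma+\frac1{\gamma_0}\Big)\bI,
\qquad \sum_{k=1}^n\hat\bD_{n_k}=\bI .
\end{equation}
The identity holds because node $j$ lies in exactly $m_j$ neighborhoods. Nothing else about BFGS will be used.

\section{Asynchronous D-BFGS}\label{sec_async}

Let $A(t)$ be the set of nodes that are active at time $t=0,1,\dots$. Each $k\in A(t)$ releases the direction
\begin{equation}\label{eq_direction}
e^k(t)=-\bP^k(t)\,z^k(t),
\end{equation}
where $\bP^k(t)$ is its preconditioner and $z^k(t)\in\R^{np}$ is its outdated copy of the neighborhood gradient, padded with zeros. Directions released at time $0$ use the initial matrices. As in \cite{emr}, convergence is stated for the virtual iterate, which counts each direction as soon as it is released,
\begin{equation}\label{eq_update}
x(t+1)=x(t)+\epsilon\sum_{k\in A(t)}e^k(t).
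\end{equation}
The stepsize $\epsilon>0$ is constant. We write $g(t):=\nabla f(x(t))$, and set $A(t)=\emptyset$ and $x(t)=x(0)$ for $t<0$.

The variables that nodes hold may lack recent contributions. We describe them in the manner of the inconsistent reads of \cite{lw,mania}. Given an integer $\tau\ge0$, a \emph{view at time $t$} is a point
\begin{equation*}
y=x(t)-\epsilon\sum_{s=t-\tau}^{t-1}\sum_{k\in A(s)}\Pi_{k,s}\,e^k(s),
\end{equation*}
where each $\Pi_{k,s}$ keeps some blocks and sets the others to zero. The finite set $Y(t)$ of these views contains $x(t)$.

\begin{assumption}\label{as_delay}
There are integers $B\ge1$ and $\tau\ge0$ such that:
(a) every node is active at least once in any $B$ consecutive nonnegative times;
(b) for $k\in A(t)$ and $j\in n_k$, the $j$th block of $z^k(t)$ equals $\nabla_jf(y)$ for some $y\in Y(t)$, which may depend on $k$ and $j$.
\end{assumption}

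\begin{remark}\label{rmk_model}
Assumption~\ref{as_delay} follows from \cite[Assumption 4]{emr}. The latter requires $t-B<\pi^k_j(t)\le t$, where $\pi^k_j(t)$ is the last activation of $j$ that precedes the last activation of $k$ before $t$. This gives (a). The analysis in \cite{emr} takes the $j$th block of $z^k(t)$ to be $\nabla_jf(x(\pi^k_j(t)))$, which gives (b) with $\tau=B$.

In the message passing implementation \cite[Algorithm 2]{emr}, a node applies each block sent to it once, when it next becomes active, so delays accumulate. A direction released at $t$ is computed no earlier than $t-B$, from gradients evaluated no earlier than $t-2B$, at variables sent no earlier than $t-3B$. These variables contain every contribution released before $t-4B$ and none released at $t$ or later. Thus (b) holds with $\tau=4B$. The concatenation of the nodes' own stored variables at time $t$ is also a view at time $t$.
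\end{remark}

For integers $a\le b$, define the path length and the accumulated preconditioner
\begin{align*}
S(a,b)&:=\epsilon\sum_{s=a}^{b-1}\sum_{k\in A(s)}\|e^k(s)\|,\\
\bH(a,b)&:=\sum_{s=a}^{b-1}\sum_{k\in A(s)}\bP^k(s),
\end{align*}
and define the constants
\begin{equation*}
W:=2B+\tau,\qquad \Lambda:=\Big(\Gamma+\frac1{\gamma_0}\Big)\sum_{k=1}^n\sqrt{m_k}.
\end{equation*}

Two bounds follow from the definitions. First, let $a\le t\le b$. If $y$ is an iterate at a time in $[a,b]$, or a view at a time in $[a+\tau,b]$, then
\begin{equation}\label{eq_dist}
\|y-x(t)\|\le S(a,b).
\end{equation}
Indeed, $y-x(t)$ is a signed sum of blocks of the steps counted in $S(a,b)$, with each block used at most once. Second, for every time $s$ and every $u\in\R^{np}$,
\begin{equation}\label{eq_key}
\sum_{k\in A(s)}\|e^k(s)+\bP^k(s)u\|\le\Lambda\max_{y\in Y(s)}\|\nabla f(y)-u\|.
\end{equation}
Indeed, the $k$th vector on the left is $\bP^k(s)(u-z^k(s))$. Only the $m_k$ blocks of $u-z^k(s)$ in $n_k$ contribute, each has norm at most the maximum on the right, and \eqref{eq_matrices} bounds $\|\bP^k(s)\|$.

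\section{Convergence Analysis}\label{sec_conv}

We use the following hypotheses on the cost. Both are implied by the Hessian bounds $\mu\bI\preceq\nabla^2f\preceq L\bI$ of \cite[Assumption 2]{emr}.

\begin{assumption}\label{as_smooth}
The function $f$ attains its minimum, and $\nabla f$ is Lipschitz continuous with constant $L>0$.
\end{assumption}

\begin{assumption}\label{as_sc}
The function $f$ is strongly convex with constant $\mu$, where $0<\mu\le L$.
\end{assumption}

We recall their standard consequences \cite[Section 2.1]{nesterov},
\begin{gather}
f(y)\le f(x)+\nabla f(x)^T(y-x)+\tfrac L2\|y-x\|^2,\label{eq_taylor}\\
2\mu\,(f(x)-f^*)\le\|\nabla f(x)\|^2\le2L\,(f(x)-f^*).\label{eq_pl}
\end{gather}
Assumption~\ref{as_sc} is needed only for the left inequality in \eqref{eq_pl}.

\subsection{Synchronous convergence}\label{sec_sync_conv}

If all nodes are always active and use current gradients, then $x(t+1)=x(t)-\epsilon\bH g(t)$ with $\bH=\bH(t,t+1)$. Here $\Gamma\bI\preceq\bH\preceq\Delta\bI$ for $\Delta:=\Gamma+n/\gamma_0$. Since $\bH^2\preceq\Delta\bH$, for $\epsilon<2/(L\Delta)$ inequality \eqref{eq_taylor} gives
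\begin{equation}\label{eq_sync}
f(x(t+1))\le f(x(t))-\epsilon\Gamma\Big(1-\frac{\epsilon L\Delta}2\Big)\|g(t)\|^2 .
\end{equation}
Together with \eqref{eq_pl}, this is the linear rate of \cite[Theorem 2]{emr}. We now obtain an inequality of the same form without synchrony.

\subsection{Asynchronous convergence}\label{sec_async_conv}

The first lemma disposes of the delays.

\begin{lemma}\label{lem_path}
Consider the iteration \eqref{eq_direction}--\eqref{eq_update} under Assumptions \ref{as_delay} and \ref{as_smooth}. Put $\rho:=4\epsilon\Lambda W$ and suppose that $L\rho\le1$. Then, for all integers $a\le t\le b\le a+W$,
\begin{equation*}
S(a,b)\le\rho\,\|g(t)\|.
\end{equation*}
\end{lemma}

\begin{proof}
Use induction on $b$. If $b\le0$, then $S(a,b)=0$. Otherwise, let $a\le s<b$ and $y\in Y(s)$. By \eqref{eq_dist} and the induction hypothesis, $\|y-x(s)\|\le S(s-\tau,s)\le\rho\|g(s)\|$. Lipschitz continuity, $L\rho\le1$, and \eqref{eq_dist} then give
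\begin{equation*}
\|\nabla f(y)\|\le2\|g(s)\|\le2\big(\|g(t)\|+L\,S(a,b)\big).
\end{equation*}
Summing \eqref{eq_key} with $u=0$ over the at most $W$ values of $s$ yields
\begin{align*}
S(a,b)&\le2\epsilon\Lambda W\big(\|g(t)\|+L\,S(a,b)\big)\\
&\le\tfrac{\rho}{2}\|g(t)\|+\tfrac12S(a,b),
\end{align*}
which is the claim.
\end{proof}

By Lemma~\ref{lem_path}, all gradients used near time $t$ agree with $g(t)$ up to a small relative error. Replacing them by $g(t)$ turns a window into one synchronous step.

\begin{lemma}\label{lem_window}
Under the hypotheses of Lemma~\ref{lem_path}, let $0\le t\le t'\le t+2B$ and $g:=g(t)$. Then
\begin{equation*}
f(x(t'))\le f(x(t))-\epsilon\,g^T\bH(t,t')\,g+L\rho^2\|g\|^2 .
\end{equation*}
\end{lemma}

\begin{proof}
Apply \eqref{eq_dist} and Lemma~\ref{lem_path} with $a=t-\tau$ and $b=t+2B$. Every view at a time in $[t,t']$ lies within $\rho\|g\|$ of $x(t)$. In particular, $\|x(t')-x(t)\|\le\rho\|g\|$. Summing \eqref{eq_key} with $u=g$ over $t\le s<t'$ gives
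\begin{equation*}
\|x(t')-x(t)+\epsilon\bH(t,t')g\|\le\epsilon W\Lambda L\rho\|g\|=\tfrac14L\rho^2\|g\|.
\end{equation*}
Insert these two bounds in \eqref{eq_taylor} and use $\frac14+\frac12\le1$.
\end{proof}

Once every node has acted, the gain in Lemma~\ref{lem_window} is at least $\epsilon\Gamma\|g\|^2$, while the loss is of order $\epsilon^2\|g\|^2$. This gives the main theorem.

\begin{theorem}\label{thm_linear}
Consider the iteration \eqref{eq_direction}--\eqref{eq_update} under Assumptions \ref{as_delay}--\ref{as_sc}. Choose any $\sigma\in(0,\Gamma]$ and let
\begin{equation}\label{eq_step}
0<\epsilon\le\frac{\sigma}{32L\Lambda^2W^2},\qquad c:=(1-\epsilon\mu\sigma)^{1/(2B)} .
\end{equation}
Then $0<c<1$ and
\begin{equation}\label{eq_rate}
f(x(t))-f^*\le c^t\big(f(x(0))-f^*\big)
\end{equation}
for all $t\ge B$. The same bound holds for all $t\ge0$ if
\begin{equation}\label{eq_start}
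g(0)^T\bH(0,1)\,g(0)\ge\sigma\|g(0)\|^2 .
\end{equation}
Moreover, $f(y)-f^*\le2(f(x(t))-f^*)$ for all $t\ge0$ and $y\in Y(t)$.
\end{theorem}

\begin{proof}
The proof is in Appendix A.
\end{proof}

With $\sigma=\Gamma$, the constants are the same for every starting point and every admissible schedule, and the stepsize does not involve $\mu$. By Remark~\ref{rmk_model}, the last assertion transfers the rate to the variables that the nodes actually store.

\begin{remark}\label{rmk_start}
The assertion of \cite[Theorem 4]{emr} is that \eqref{eq_rate} holds for some stepsize and some $c\in(0,1)$, with no restriction on $t$. Theorem~\ref{thm_linear} proves this in every case in which it is true. To see why, note that the only view at time $0$ is $x(0)$, so the first step is $-\epsilon\bH(0,1)g(0)$. The matrix $\bH(0,1)$ is positive semidefinite and does not depend on $\epsilon$. Hence \eqref{eq_start} holds for some $\sigma\in(0,\Gamma]$ whenever the first step is nonzero or $x(0)=x^*$. It holds with $\sigma=\Gamma$ if all nodes start at time $0$.

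In the remaining case $x(1)=x(0)\ne x^*$, so \eqref{eq_rate} fails at $t=1$ for every stepsize and every $c<1$. This happens, for example, on the path $1$--$2$--$3$ with $f(x)=\|x\|^2/2$, $x(0)=(0,0,1)$, and $A(0)=\{1\}$, when revisions with $r^Tv\le0$ are skipped. Even then, \eqref{eq_rate} holds from time $B$ on.
\end{remark}

The same two lemmas cover costs that are not strongly convex.

\begin{theorem}\label{thm_convex}
Consider the iteration \eqref{eq_direction}--\eqref{eq_update} under Assumptions \ref{as_delay} and \ref{as_smooth}. Let $\epsilon\le\Gamma/(32L\Lambda^2W^2)$, or let $\epsilon<2/(L\Delta)$ in the synchronous case. Then $g(t)\to0$. If $f$ is also convex and its set of minimizers is bounded, then $f(x(t))-f^*=o(1/t)$.
\end{theorem}

\begin{proof}
The proof is in Appendix B.
\end{proof}

The first conclusion is \cite[Theorem 3]{emr}, without convexity. The second extends the rate of \cite[Theorem 1]{emr} to the asynchronous method, under a boundedness hypothesis that is not listed in that theorem.

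\section{Conclusions}\label{sec_conclusion}

We derived the linear convergence of asynchronous D-BFGS from a bound on path length and one application of the descent inequality \eqref{eq_taylor}. The cost itself contracts over every window of $B$ steps, so there is no recursion with memory to solve. The argument applies to any symmetric neighborhood preconditioners that satisfy \eqref{eq_matrices}. We have not sought the largest stepsize. Ours is inversely proportional to the square of the delay bound, whereas Lyapunov analyses of related gradient methods allow the first power \cite{shy,zhm}.

\section*{Appendix A: Proof of Theorem \ref{thm_linear}}

Since $\sigma\le\Gamma\le\Lambda$ and $\mu\le L$, the choice \eqref{eq_step} gives $L\rho\le1/8$, $L\rho^2\le\epsilon\sigma/2$, and $0<\epsilon\mu\sigma<1$. Write $E(t):=f(x(t))-f^*$.

Let $t\ge0$ and $B\le t'-t\le2B$. Every node is active in $[t,t')$, so $\bH(t,t')\succeq\Gamma\bI\succeq\sigma\bI$ by \eqref{eq_matrices}. Lemma~\ref{lem_window} gives
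\begin{equation}\label{eq_decrease}
E(t')\le E(t)-\frac{\epsilon\sigma}2\|g(t)\|^2 ,
\end{equation}
and \eqref{eq_pl} then gives
\begin{equation}\label{eq_contract}
E(t')\le(1-\epsilon\mu\sigma)E(t)\le c^{\,t'-t}E(t).
\end{equation}
Every integer that is at least $B$ is a sum of integers in $[B,2B]$. Chaining \eqref{eq_contract} therefore proves \eqref{eq_rate} from time $B$ on. Under \eqref{eq_start}, inequalities \eqref{eq_decrease} and \eqref{eq_contract} also hold for $t=0$ and $1\le t'<B$, because $\bH(0,t')\succeq\bH(0,1)$. This proves \eqref{eq_rate} at the remaining times.

Finally, a view $y\in Y(t)$ lies within $\rho\|g(t)\|$ of $x(t)$ by \eqref{eq_dist} and Lemma~\ref{lem_path}. By \eqref{eq_taylor} and \eqref{eq_pl},
\begin{align*}
f(y)-f^*&\le E(t)+\big(\rho+\tfrac12L\rho^2\big)\|g(t)\|^2\\
&\le(1+L\rho)^2E(t)\le2E(t).
\end{align*}

\section*{Appendix B: Proof of Theorem \ref{thm_convex}}

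The derivation of \eqref{eq_decrease} did not use Assumption~\ref{as_sc}. Taking $\sigma=\Gamma$, we obtain a constant $\alpha>0$ such that
\begin{equation}\label{eq_alpha}
E(t+B)\le E(t)-\alpha\|g(t)\|^2\qquad\text{for all }t\ge0 .
\end{equation}
In the synchronous case, \eqref{eq_sync} gives this with $B=1$. Summing over $t$ yields $\alpha\sum_{t\ge0}\|g(t)\|^2\le\sum_{t=0}^{B-1}E(t)$, so $g(t)\to0$.

The rest is the usual argument for gradient methods \cite[Section 1.3]{bertsekas}. A convex function with a nonempty bounded set of minimizers has bounded sublevel sets, so the iterates are bounded by \eqref{eq_alpha}. Their limit points are stationary and hence minimizers. The distance $R(t)$ from $x(t)$ to the set of minimizers therefore tends to zero, and convexity gives $E(t)\le R(t)\|g(t)\|$.

Fix a residue class of times modulo $B$. If $E$ vanishes at a time in this class, it stays zero on the class by \eqref{eq_alpha}. Otherwise, along the class,
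\begin{equation*}
\frac1{E(t+B)}-\frac1{E(t)}\ge\frac{\alpha\|g(t)\|^2}{E(t)^2}\ge\frac{\alpha}{R(t)^2}\to\infty .
\end{equation*}
In both cases $tE(t)\to0$ along the class, and there are only $B$ classes.

\end{document}
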